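\documentclass[twocolumn,amsmath,amssymb,prl,aps]{revtex4-1}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\h}{{\mathbf h}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\EE}{\mathrm{EE}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}

\begin{document}
\title{A Cube-Root Law for Volume-Law Entanglement in Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deep convolutional networks are known to support volume-law entanglement of $N$ spins in two dimensions with $O(\sqrt N)$ parameters. In this letter, we ask how few parameters are actually needed. For convolutional arithmetic circuits of arbitrary depth, widths, kernel sizes and strides, we prove that the answer is $\Theta(N^{1/3})$, and we determine up to constants the largest entanglement of a square region under any parameter budget. The improvement comes from pooling, which has been regarded as harmful to entanglement: without it, $\sqrt N$ is optimal. Moreover, $O(N^{1/3})$ parameters suffice for a single state whose entropy is a $1-\epsilon$ fraction of the maximum across every one of the $2^N$ partitions of the spins. Finally, with $p$-bit activations and arbitrary non-linearities, $\Omega(\sqrt{N/p})$ parameters are needed, and this is attained up to $p=N^{1/3}$.
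\end{abstract}
\maketitle

\emph{Introduction.--}
A variational wave function is useful when it describes strong correlations with few parameters. For Tensor Networks, the relation between the two is governed by the bonds that cross a cut. For neural-network wave functions~\cite{carleo} it is less transparent, because a number computed once inside a network can be used many times.

Restricted Boltzmann machines support volume-law entanglement of $N$ spins with $O(N)$ parameters~\cite{deng}. Levine, Sharir, Cohen and Shashua~\cite{levine} showed that in two dimensions (2D), $O(\sqrt N)$ parameters suffice for a Convolutional Arithmetic Circuit (CAC)~\cite{cohen} with overlapping kernels~\cite{overlap}. The same count was later obtained for softplus networks~\cite{contractions}. Both constructions avoid pooling until the output. For networks that pool after each convolution, Ref.~\cite{levine} obtained a weaker lower bound, and read it as a loss of entanglement capacity.

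Upper bounds are more recent. They limit entanglement in terms of the number of non-linear units~\cite{paul}, the dimension and degree of a polynomial decoder~\cite{wang}, or the memory of an autoregressive network~\cite{qian}. They do not determine the necessary number of parameters in a convolutional network, where a few shared weights drive an extensive number of units.

In this letter, we find that number for CACs. In $d=1,2$ dimensions it is $\Theta(N^{1/(d+1)})$, and it can only be reached by pooling (Theorem~\ref{th:law} and Corollary~\ref{cor:count}). We then show that the same number of parameters buys nearly maximal entanglement across all partitions at once (Theorem~\ref{th:all}), and we quantify the numerical precision that the saving requires (Theorem~\ref{th:bits}).

\emph{Convolutional networks and their parameters.--}
Consider $N=n^d$ spins $s_x\in\{0,1\}$ on the lattice $\{0,\dots,n-1\}^d$, where $d=1,2$ and $n\ge8$ is a power of two. The input $\h^0(x)$ is the standard-basis vector labeled by $s_x$, so there are $r_0=2$ input channels. Layer $l\in\{1,\dots,L\}$ has kernel size $K_l$, stride $S_l$ and $r_l$ channels. Its total stride is $\sigma_l=S_1\cdots S_l$, with $\sigma_0=1$, and its sites form a grid of side $\lceil n/\sigma_l\rceil$. It computes
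\begin{equation}\label{eq:layer}
\h^l(u)=\bigodot_{\delta}\Big(W^{(\delta,l)}\h^{l-1}(S_lu+\delta-o_l)+\mathbf b^{(\delta,l)}\Big).
\end{equation}
Here $\odot$ is the element-wise product, $\delta$ runs over the window $\{0,\dots,K_l-1\}^d$, and $o_l$ is a fixed point of that window. Activations outside the grid are zero. We include biases as in Ref.~\cite{overlap}, and allow complex weights. A pooling layer is one with $K_l=S_l>1$. Global product pooling and a linear output give the unnormalized amplitude
\begin{equation}\label{eq:out}
\psi(s)=\sum_{c=1}^{r_L}w_c\prod_u h^L_c(u).
\end{equation}
The number of parameters is
\begin{equation}\label{eq:P}
P=r_L+\sum_{l=1}^L K_l^d\,r_l\,(r_{l-1}+1).
\end{equation}
For constant width this is the count $LK^d$ used in Ref.~\cite{levine}, up to a constant factor. As there, every entry of every kernel is counted, so dilating kernels or tying different layers brings no discount.

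We write $\EE(A)$ for the entanglement entropy of the normalized state with respect to a partition $(A,B)$, and take logarithms in base $2$. A \emph{cube} is an interval in 1D and a square in 2D. We call a CAC \emph{standard} if it has a bounded number of channels, and each layer is either a centered convolution with $K=3$, $S=1$, or a pooling layer with $K=S=2$.

\emph{Entanglement under a parameter budget.--}
Ref.~\cite{levine} shows that a network without pooling reaches $\Omega(\min\{\alpha^d,LK\alpha^{d-1}\})$ on a cube of side $\alpha$. We optimize over all architectures, and bound the outcome from both sides:

\begin{theorem}\label{th:law}(Proof in Appendices A and C)\\
Let $A$ be a cube of side $\alpha$ with $\abs A\le\abs B$, let $\sigma\ge1$, and let $P$ exceed an absolute constant. Over all CACs with at most $P$ parameters and total stride $\sigma_L\le\sigma$,
$$\max\EE(A)=\Theta\Big(\alpha^{d-1}\min\big\{\alpha,\;P\sigma,\;P^{1+1/d}\big\}\Big).$$
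The upper bound holds for the logarithm of the Schmidt rank. The lower bound is attained by one standard CAC for all such cubes simultaneously, with flat entanglement spectra.
\end{theorem}

The exponent arises from a balance of two effects. Suppose that the network first pools blocks of side $\lambda$, storing the $\lambda^d$ spins of each block as the digits of one number. Every later convolution moves this number by $\lambda$ lattice spacings, so $L$ layers connect spins at distance $\lambda L$. This favors large blocks. On the other hand, the amplitude has degree at most $2^{O(L)}$ in any one activation, which can therefore mediate only $O(L)$ bits of entanglement. The best choice is $\lambda^d\sim L$, for which the entangled shell has thickness $L^{1+1/d}$.

Two ingredients here are known. Counting monomials bounds the Schmidt rank in Refs.~\cite{paul,wang}. Ref.~\cite{wang} also represents many Bell pairs through one root of unity and a geometric sum, an encoding which we use below. Theorem~\ref{th:law} determines how far these can be pushed when encoding, transport and decoding are all paid for by the same local layers.

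We say that a state has volume-law entanglement if a cube of side $n/2$ has entropy $\Omega(N)$.

\begin{corollary}\label{cor:count}
The least number of CAC parameters that supports volume-law entanglement is $\Theta(N^{1/3})$ in 2D and $\Theta(N^{1/2})$ in 1D. With unit strides it is $\Theta(N^{1/2})$ and $\Theta(N)$, respectively. Every 2D volume-law CAC with $O(N^{1/3})$ parameters has total stride $\Omega(N^{1/6})$ and depth $\Omega(N^{1/3})$.
\end{corollary}

Thus, the construction of Ref.~\cite{levine} is optimal among networks that do not pool, and pooling improves on it polynomially. No use of wide layers or large kernels improves it further.

\emph{Entanglement across all partitions.--}
The volume-law states of Ref.~\cite{levine} are built by pairing distant spins, and those behind Theorem~\ref{th:law} are similar. They are highly entangled for cubes, but factorize across other partitions. A random state, in contrast, is almost maximally entangled whatever the shape of $A$~\cite{page}. One might expect this much stronger property to be more expensive, particularly under weight sharing. It costs only a constant factor:

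\begin{theorem}\label{th:all}(Proof in Appendix D)\\
For every $\epsilon>0$ and all sufficiently large $N$, there is a standard CAC with $O_\epsilon(1)$ channels and $O_\epsilon(N^{1/(d+1)})$ parameters whose state satisfies
$$\EE(A)\ge(1-\epsilon)\min\{\abs A,\abs B\}$$
for all $2^N$ partitions $(A,B)$ of the spins.
\end{theorem}

The parameter count is optimal by Corollary~\ref{cor:count}. The $\epsilon$ cannot be removed, since no state of eight or more qubits is maximally entangled across all partitions~\cite{scott}.

The network collects blocks of spins into groups and entangles each group by a polynomial phase. Any fixed grouping would fail for a subsystem made of whole groups. We therefore let $O(\log N)$ of the spins themselves decide how the blocks are grouped. The state is then a superposition of groupings, and for every $A$, a typical grouping spreads $A$ nearly evenly among the groups.

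\emph{Entanglement at finite precision.--}
Storing a block in one number takes many digits. The next result shows that no choice of non-linearity avoids this. A \emph{$p$-bit network} has the wiring of Eq.~\eqref{eq:layer}, but each layer may apply any function to its window, provided that each activation takes at most $2^p$ values. We keep Eqs.~\eqref{eq:out} and~\eqref{eq:P}. This includes ReLU or sigmoid networks whose log-amplitude is a sum over the last layer.

\begin{theorem}\label{th:bits}(Proof in Appendices A and C)\\
For $A$ as in Theorem~\ref{th:law}, every $p$-bit network with at most $P$ parameters obeys
$$\EE(A)=O\Big(\alpha^{d-1}\min\big\{\alpha,\;P\,p^{1/d}\big\}\Big).$$
If $p$ exceeds an absolute constant and $p\le P$, this is attained by a standard CAC with rounded activations.
\end{theorem}

In 2D, volume-law entanglement therefore takes $\Theta(\sqrt{N/p})$ parameters for $p$ between a constant and $N^{1/3}$. The square-root and cube-root laws are the two ends of this trade-off.

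\emph{Discussion.--}
The saving is not confined to the parameter count. The 2D volume-law network of Appendix C has only $O(1)$ weights outside $\{0,\pm1,\frac12\}$, and each needs $O(N^{1/3})$ bits, so the entire list of weights takes $O(N^{1/3})$ bits. It evaluates an amplitude in $O(N\log N)$ arithmetic operations on numbers of that length, which is $N^{4/3+o(1)}$ bit operations. A volume-law network with unit strides applies $\Omega(\sqrt N)$ weights at each of $N$ sites, so its forward pass takes $\Omega(N^{3/2})$ operations.

Our results concern representation. The weights are chosen by hand, and we make no claim that training finds them, or that a given physical state has so compact a description. What the bounds identify is the shape of an economical highly entangled network: it is deep, and it pools until one activation summarizes as many spins as the depth and precision can resolve.

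\appendix
\section{A. Upper Bounds}

\begin{claim}\label{cl:upper}
Let $A$ be a cube of side $\alpha$. Put $\kappa=1+\sum_l\log K_l^d$ for a CAC, and $\kappa=p$ for a $p$-bit network. For every real $\lambda\ge1$, the Schmidt rank $\mathcal R$ obeys
\begin{equation}\label{eq:rank}
\log\mathcal R\le\log P+2dP\Big[\lambda\alpha^{d-1}+\kappa\Big(\frac\alpha\lambda+1\Big)^{d-1}\Big].
\end{equation}
If $\lambda\ge\sigma_L$, the term containing $\kappa$ can be omitted.
\end{claim}

\emph{Proof.}
Distances are in the maximum norm. For $v\in\Z^d$, let $R_l(v)\subset\Z^d$ be the receptive field found by tracing the windows from position $v$ of layer $l$ down to the input, ignoring the edges of the grids. It is a translate by $\sigma_lv$ of a fixed product set, it contains $\sigma_lv$, and its diameter is at most $\sum_{i\le l}(K_i-1)\sigma_{i-1}$.

Define $I_l=\{v:R_l(v)\subseteq A\}$. This is a possibly empty box in the grid of layer $l$, with sides at most $\alpha/\sigma_l+1$. Its activations depend only on $s_A$. We have $I_0=A$, and $v\in I_l$ exactly when the whole window of $v$ lies in $I_{l-1}$.

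Let the \emph{frontier} $F_{l-1}$ consist of the sites of $I_{l-1}$ that lie in the window of some site $v\notin I_l$. That window also contains a point outside $I_{l-1}$. A frontier site is thus within distance $K_l-1$ of the complement of the box, and
\begin{equation}\label{eq:front}
\abs{F_{l-1}}\le2d\,(K_l-1)\,(\alpha/\sigma_{l-1}+1)^{d-1}.
\end{equation}
By induction on $l$, every activation outside $I_l$ is computed from $s_B$ and from frontier activations. Hence
\begin{equation}\label{eq:split}
\psi(s)=\sum_{c=1}^{r_L}w_c\Big(\prod_{u\in I_L}h_c^L(u)\Big)\,G_c,
\end{equation}
where $G_c$ is a function of $s_B$ and of the frontier activations.

Call $F_{l-1}$ \emph{fine} if $\sigma_{l-1}\le\lambda$, and \emph{coarse} otherwise. A site of a fine frontier depends only on spins in $R_l(v)\cap A$ for some $v\notin I_l$. The set $R_l(v)$ has diameter at most $\lambda P$ and contains a point outside $A$. So all fine frontier activations are determined by the spins of the shell
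$$\Sigma=\{x\in A:\mathrm{dist}(x,\Z^d\setminus A)\le\lambda P\},$$
and $\abs\Sigma\le2d\lambda P\alpha^{d-1}$. By Eq.~\eqref{eq:front} and $\sum_lK_lr_{l-1}\le P$, the number $f$ of scalar activations on coarse frontiers is at most $2dP(\alpha/\lambda+1)^{d-1}$. If $\lambda\ge\sigma_L$, then $f=0$.

In a $p$-bit network, split Eq.~\eqref{eq:split} according to the configuration of $\Sigma$ and the values of these $f$ activations. Both are determined by $s_A$, and once they are fixed $G_c$ depends only on $s_B$. This gives
\begin{equation}\label{eq:count}
\mathcal R\le r_L\,2^{\abs\Sigma}\,2^{\kappa f}.
\end{equation}

In a CAC, fix the configuration of $\Sigma$ and regard the $f$ activations as independent variables. Choose one of them. For $u\notin I_l$ or $u\in F_l$, let $D_l(u)$ be the largest degree in this variable among the channels at $u$, and set $D_l(u)=0$ elsewhere. In the variable's own layer, $\sum_uD_l(u)=1$. In later layers, Eq.~\eqref{eq:layer} bounds $D_l(u)$ by the sum of $D_{l-1}$ over the window of $u$. Each site lies in at most $K_l^d$ windows, so
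$$\sum_uD_l(u)\le K_l^d\sum_uD_{l-1}(u).$$
It follows that $G_c$ has degree at most $\prod_lK_l^d=2^{\kappa-1}$ in each variable. It is therefore a combination of at most $2^{\kappa f}$ monomials, which are functions of $s_A$, with coefficients that are functions of $s_B$. Eq.~\eqref{eq:count} holds again, and implies Eq.~\eqref{eq:rank}.
\hfill$\square$

\emph{Proof} (of the upper bounds in Theorems~\ref{th:law} and~\ref{th:bits}).
Always $\EE(A)\le\log\mathcal R\le\alpha^d$. Taking $\lambda=\sigma$ in Claim~\ref{cl:upper} gives $\log\mathcal R=O(P\sigma\alpha^{d-1})$. We also have
\begin{equation}\label{eq:kappa}
\log\mathcal R=O\big(P\kappa^{1/d}\alpha^{d-1}\big).
\end{equation}
This follows from $\lambda=\kappa^{1/d}$ if $\kappa^{1/d}\le\alpha$, and from the bound $\alpha^d$ otherwise. Finally, $\kappa\le P$ for a CAC.
\hfill$\square$

\section{B. Elementary Operations of Standard Networks}

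We view a channel as a function $x(u)$ on the current grid, extended by zero. Let $e_i$ be the unit vector along axis $i$, and let $(T_i^\pm x)(u)=x(u\pm e_i)$ for $u$ in the grid. We write $\mathbf 1$ for the channel equal to $1$ throughout the grid.

\begin{claim}\label{cl:ops}
On a grid of side at least $2$, each of the following takes $O(1)$ standard layers and $O(1)$ scratch channels, and leaves the other channels intact: (i) an affine combination of channels at the same site; (ii) a shift $T_i^\pm$; (iii) the product $x(u)y(u)$. In addition, one pooling layer can place the channels of the $2^d$ sites of each window in separate channels of one site.
\end{claim}

\emph{Proof.}
A factor in Eq.~\eqref{eq:layer} is switched off by giving it zero weights and bias $1$. Leaving one factor on per output channel gives (i), (ii) and the pooling statement, where we take $o_l=0$ for pooling layers.

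For (iii), the factors must come from different positions of the window. Prepare $y'=T_1^-y$, $y''=T_1^+y$ and $\mathbf 1$. The next layer can compute the two channels
$$x(u)\,y'(u+e_1),\qquad x(u)\,y''(u-e_1)\,[1-\mathbf 1(u+e_1)].$$
If $u+e_1$ is in the grid, they equal $x(u)y(u)$ and $0$. Otherwise $u-e_1$ is in the grid, and they equal $0$ and $x(u)y(u)$. It remains to add them.
\hfill$\square$

Let $\lambda\le n/2$ be a power of two, and tile the lattice by \emph{blocks} of side $\lambda$, each with $k=\lambda^d$ spins. Order the spins of a block recursively, listing its $2^d$ sub-blocks one after another. The \emph{code} of the block is the integer $a=\sum_{i<k}2^is_i$.

\begin{claim}\label{cl:pack}
A standard network with $O(k)$ layers and total stride $\lambda$ can compute the code $a$ of every block. The same holds for $\omega^a$, for any fixed $\omega$ with $\abs\omega=1$.
\end{claim}

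\emph{Proof.}
For one spin, $s$ and $\omega^s$ are linear in the input. Suppose that the quantities are available for blocks of $k'$ spins, and pool once. If $a_0,\dots,a_{2^d-1}$ are the codes of the sub-blocks, then
$$a=\sum_j2^{jk'}a_j,\qquad\omega^a=\prod_j(\omega^{a_j})^{2^{jk'}}.$$
The first expression is linear, and the second takes $O(k')$ products by repeated squaring. The values of $k'$ grow geometrically, so the total is $O(k)$ layers.
\hfill$\square$

\section{C. Attaining the Bounds on Cubes}

\emph{Proof} (of the lower bound in Theorem~\ref{th:law}).
For a power of two $\ell\le n/2$, let $\psi_\ell$ be the equal superposition of all configurations that have period $\ell$ along the first axis. It is a product of states $(|0\cdots0\rangle+|1\cdots1\rangle)/\sqrt2$, one for each residue class modulo $\ell$ in each row. The cube $A$ meets $\alpha^{d-1}\min\{\alpha,\ell\}$ of these classes. If $\ell\le n-\alpha$, each of them also meets $B$. The spectrum is then flat, and
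\begin{equation}\label{eq:per}
\EE(A)=\alpha^{d-1}\min\{\alpha,\ell\}.
\end{equation}

Write $\ell=\lambda t$, and put $k=\lambda^d$ and $\omega=e^{2\pi i/2^k}$. Use Claim~\ref{cl:pack} to compute $z=\omega^a$ and $\bar z=\omega^{-a}$ on the grid of blocks. With $O(t)$ further layers, form
$$\zeta=z\cdot(T_1^+)^t\bar z+1-(T_1^+)^t\mathbf 1.$$
Thus $\zeta(u)=\omega^{a(u)-a(u+te_1)}$ if $u+te_1$ is in the grid, and $\zeta(u)=1$ otherwise. Repeated squaring with a running product evaluates
\begin{equation}\label{eq:delta}
\prod_{j=0}^{k-1}\frac{1+\zeta^{2^j}}2=2^{-k}\sum_{j=0}^{2^k-1}\zeta^j
\end{equation}
in $O(k)$ layers. Since $\zeta^{2^k}=1$, the result is $1$ if $\zeta=1$ and $0$ otherwise. Global pooling of this channel gives exactly $\psi_\ell$, with $O(\lambda^d+t)$ parameters and total stride $\lambda$.

For a small absolute constant $c$, take the largest powers of two with $t\le cP$ and $\lambda\le\min\{\sigma,(cP)^{1/d}\}$. If $\lambda t>n/4$, decrease them until $\lambda t=n/4$. The condition $\abs A\le\abs B$ gives $\alpha\le3n/4$, so Eq.~\eqref{eq:per} applies and yields the stated bound.
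\hfill$\square$

\emph{Proof} (of attainment in Theorem~\ref{th:bits}).
Use the same network, and round the real and imaginary parts of each activation to the nearest multiple of $\eta=2^{-Ck}$. All weights and exact activations are bounded by a constant. Each layer therefore amplifies errors smaller than $1$ by at most a constant factor, and adds at most $\eta$. The $O(t)$ layers that implement $(T_1^+)^t$ only copy values, so they neither create nor amplify errors. There are $O(k)$ other layers. For a large enough integer constant $C$, all errors stay below $1/2$, including that of Eq.~\eqref{eq:delta}.

Append one layer that multiplies by $\eta$. After rounding, its output is exactly $0$ or $\eta$, so the normalized state is still $\psi_\ell$. Each activation takes $2^{O(k)}$ values. Choosing $t$ and $\lambda$ as before, now with $\lambda\le(cp)^{1/d}$, completes the proof.
\hfill$\square$

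\emph{Proof} (of Corollary~\ref{cor:count}).
The parameter counts and the stride bound follow from Theorem~\ref{th:law} with $\alpha=n/2$. For the depth, let $d=2$ and $P=O(N^{1/3})$. Eq.~\eqref{eq:kappa} forces $\kappa=\Omega(N/P^2)=\Omega(P)$. By concavity, $\kappa\le1+L\log(P/L)$. Since $x\log(1/x)\to0$ as $x\to0$, we get $L=\Omega(P)=\Omega(N^{1/3})$.
\hfill$\square$

\section{D. Entanglement Across All Partitions}

In this section we prove Theorem~\ref{th:all}. We define a state, bound its entropy for small and for large subsystems, and then build a network that approximates it. We assume $\epsilon<1$. Constants may depend on $\epsilon$, and $N$ is large in terms of $\epsilon$.

Fix a power $\Delta$ of $2^d$ with $\Delta\ge100/\epsilon^2$. Choose a block size $k=\lambda^d=\Theta(N^{1/(d+1)})$. Tile the lattice by cubic \emph{cells}, each made of $\Delta$ blocks and thus of $g=\Delta k$ spins. The cells form a grid of side $m=\Theta(N^{1/(d+1)})$, a power of two, and we identify this grid with $\Z_m^d$. Let $a_j(u)$ be the code of block $j\in\{0,\dots,\Delta-1\}$ of cell $u$.

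We first choose the phase that entangles a group of $g$ spins. Obtaining such phases from limited independence is a familiar device~\cite{brakerski}. Write $\chi(x)=e^{2\pi ix}$, and identify $g$-bit strings with integers.

\begin{claim}\label{cl:phase}
There is a polynomial $Q$ of degree less than $48\Delta$, with coefficients in $[0,1]$, with the following property. Let $Y$ be any set of bit positions, and let $\beta\ne\beta'$ be $g$-bit strings that vanish on $Y$. Then
$$\Gamma=2^{-\abs Y}\sum_{y}\chi\big(Q(\beta+y)-Q(\beta'+y)\big),$$
where $y$ runs over the strings supported on $Y$, satisfies $\abs\Gamma^2\le2^{k/4-\abs Y}$.
\end{claim}

\emph{Proof.}
Put $q=12\Delta$, and draw the $4q$ coefficients independently and uniformly. Take at most $4q$ distinct integers $x_i$, and integers $n_i$ that are not all zero. By the Vandermonde determinant, $\sum_in_ix_i^j$ is a nonzero integer for some $j<4q$. Averaging over the $j$th coefficient gives $\E\,\chi(\sum_in_iQ(x_i))=0$.

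Expand $\abs\Gamma^{2q}$ as a sum over $y_1,\dots,y_q,y'_1,\dots,y'_q$. An integer $\beta+y$ never equals an integer $\beta'+y'$. So a term has zero mean unless the $y'_i$ are a permutation of the $y_i$, and hence $\E(2^{\abs Y}\abs\Gamma^2)^q\le q!$. There are at most $5^g$ triples $(Y,\beta,\beta')$. Summing over them shows that some $Q$ has $2^{\abs Y}\abs\Gamma^2\le q\,5^{g/q}$ for all triples. For large $g$ this is at most $2^{3g/q}=2^{k/4}$.
\hfill$\square$

\emph{Proof} (of Theorem~\ref{th:all}).
Put $\nu=d\log m$. For each $j$, read the first $\nu$ spins of block $j$ in cell $0$ as the binary digits of an offset $t_j\in\Z_m^d$. These \emph{control spins} form a set $Z$ of size $\Delta\nu=o(k)$. Define
\begin{equation}\label{eq:phi}
\phi(s)=2^{-N/2}\prod_{u\in\Z_m^d}\chi\Big(Q\Big(\sum_{j}2^{jk}a_j(u+t_j)\Big)\Big).
\end{equation}
The $\Delta$ blocks in the factor labeled $u$ form \emph{group} $u$. For any offsets, the groups partition the spins. We show that $\phi$ has $\EE(A)\ge(1-\epsilon/2)\abs A$ whenever $1\le\abs A\le N/2$. We repeatedly use $\EE(A)\ge-\log\mathrm{Tr}\rho_A^2$, where $\rho_A$ is the reduced density matrix.

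\emph{Small subsystems.}
Let $\abs A\le k/8$, and let $x\ne x'$ be configurations of $A$. Choose a block on which they differ, and let $Y$ be the set of its spins outside $A\cup Z$. Then $\abs Y\ge3k/4$.

In the sum over $s_B$ that defines $\rho_A(x,x')$, first fix all spins outside $Y$. This fixes the offsets for $x$ and those for $x'$, which may differ. In both cases the chosen block enters exactly one factor of Eq.~\eqref{eq:phi}, and it occupies the same bit positions there. The average over $Y$ is therefore a phase times a sum $\Gamma$ of Claim~\ref{cl:phase}, with $\beta\ne\beta'$ because $x$ and $x'$ differ on the block. Thus $\abs{\rho_A(x,x')}\le2^{-\abs A-k/4}$. The diagonal entries equal $2^{-\abs A}$, so
$$\mathrm{Tr}\rho_A^2\le2^{-\abs A}+2^{-k/2}\le2^{-\abs A}\big(1+2^{-3k/8}\big).$$
Hence $\EE(A)\ge\abs A-o(1)$.

\emph{Large subsystems.}
Let $k/8<\abs A\le N/2$, and measure the control spins. This is a local operation on each side, so it does not increase the average entanglement entropy~\cite{bennett}. As $\abs{\phi(s)}$ is constant, the offsets come out independent and uniform. The remaining state is a product over groups, whose entropies add.

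Consider one group. Let $w\le w'$ be the numbers of its unmeasured spins on the two sides, so that $w+w'\ge g-\abs Z$. Apply Claim~\ref{cl:phase} with $Y$ the larger side and with the measured values included in $\beta$ and $\beta'$. The purity is at most $2^{-w}+2^{k/4-w'}$, so the entropy is at least
$$w-\log\big(1+2^{k/4-(w'-w)}\big).$$
If $w\ge g/4$, the subtracted term is at most $1+k/4\le2w/\Delta$. If $1\le w<g/4$, then $w'-w\ge k/2$, and the term is at most $2^{1-k/4}\le2w/\Delta$. In all cases, including $w=0$, the group contributes at least $(1-2/\Delta)w$.

Let $X_u$ be the number of spins of group $u$ that lie in $A$, control spins included. We have shown that
\begin{equation}\label{eq:avg}
\EE(A)\ge\Big(1-\frac2\Delta\Big)\Big(\sum_u\E\min\{X_u,g-X_u\}-\abs Z\Big).
\end{equation}
For fixed $u$, the cells $u+t_j$ are independent and uniform. So $X_u$ is a sum of $\Delta$ independent variables in $[0,k]$. Its mean is $\mu=\abs A/m^d\le g/2$, and its variance is at most $k\mu$. Write
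$$\min\{X_u,g-X_u\}=X_u-(2X_u-g)_+.$$
If $\mu\ge g/4$, then
$$\E(2X_u-g)_+\le\E\abs{X_u-\mu}\le\sqrt{k\mu}\le2\mu/\sqrt\Delta.$$
If $\mu<g/4$, then
$$(2X_u-g)_+\le2(X_u-\mu-g/4)_+\le2(X_u-\mu)^2/g,$$
whose mean is at most $2\mu/\Delta$. The sum in Eq.~\eqref{eq:avg} is thus at least $(1-2/\sqrt\Delta)\abs A$. Since $\abs Z\le\abs A/\Delta$ for large $N$,
$$\EE(A)\ge(1-5/\sqrt\Delta)\abs A\ge(1-\epsilon/2)\abs A.$$

\emph{The network.}
We approximate $\phi$ in four steps, using Claim~\ref{cl:ops} and $O(\Delta)$ channels.

(1) \emph{Packing.} Let $\omega=e^{2\pi i/2^\nu}$. By Claim~\ref{cl:pack} and $O(1)$ further pooling layers, $O(k)$ layers place all the numbers $a_j(u)$ and $\omega^{a_j(u)}$ at site $u$ of the grid of cells.

(2) \emph{Broadcasting.} Multiply $\omega^{a_j}$ by the indicator of the corner, $\prod_i(1-T_i^-\mathbf 1)$, and call the result $v_0$. Starting from $v=v_0$, perform $v\leftarrow v_0+T_1^-v$ a total of $m-1$ times. This copies the corner value along the first row. In 2D, repeat along the second axis, with this row as the new $v_0$. After $O(m)$ layers, every site holds $\zeta_j=\omega^{a_j(0)}$.

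(3) \emph{Shifting.} Every site can now extract the control spins $\tau_0,\dots,\tau_{\nu-1}$ of block $j$, one at a time. Indeed, once the lower digits have been removed from the exponent of $\zeta_j$, we have $\zeta_j^{2^{\nu-1-r}}=1-2\tau_r$. Multiplying $\zeta_j$ by $1+\tau_r(\omega^{-2^r}-1)$ then removes digit $r$. All extractions together take $O(\nu^2)$ layers.

Treat the axes in turn. Let $t$ be the component of $t_j$ along axis $i$, and make two copies $a',a''$ of the channel $a_j$. When the digit $\tau$ of weight $2^r$ in $t$ is extracted, update
\begin{align*}
a'&\leftarrow\tau\,(T_i^+)^{2^r}a'+(1-\tau)\,a',\\
a''&\leftarrow(1-\tau)\,(T_i^-)^{2^r}a''+\tau\,a''.
\end{align*}
At the end, $a'+T_i^-a''=(T_i^+)^ta_j+(T_i^-)^{m-t}a_j$. Since the shifts fill with zeros, this is the cyclic shift of $a_j$ by $t$, and we store it in place of $a_j$. The updates take $\sum_rO(2^r)=O(m)$ layers. Site $u$ now holds all the codes $a_j(u+t_j)$.

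(4) \emph{Exponentiating.} Horner's rule gives the phase $\theta=2\pi Q(\sum_j2^{jk}a_j(u+t_j))$ in $O(1)$ layers, and $\abs\theta\le2^{O(k)}$. Choose $J=O(k)$ such that $\theta^2/2^J\le N^{-3}$ on all inputs. Then $J$ squarings produce
$$(1+i\theta/2^J)^{2^J}=e^{i\theta+\xi},\qquad\abs\xi\le N^{-3},$$
where we used $\abs{\ln(1+z)-z}\le\abs z^2$ for $\abs z\le1/2$.

Global pooling of this channel returns $2^{N/2}\phi(s)[1+O(N^{-2})]$, uniformly in $s$. The normalized state is within $O(N^{-2})$ of $\phi$. By the Fannes--Audenaert inequality~\cite{audenaert}, each of its entropies differs from that of $\phi$ by $O(1/N)$, which is less than $\epsilon/2$ for large $N$. The network has $O(k+m+\nu^2)=O(N^{1/(d+1)})$ layers, each with $O(1)$ parameters.
\hfill$\square$

\end{document}
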